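# The Price of Two-Sided No-Regret Learning in Keyless Anti-Jamming Spectrum Access

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anti-jamming protocols that let both the sender and the receiver learn their channels are certified by a regret bound for each side. We determine how much throughput is compatible with such a certificate. The two parties have $k$ radios each, use $n$ channels for $T$ timeslots, and share no secret. A computationally unbounded jammer hears all past transmissions and blocks $k_j<n$ channels per slot.

When $k_j\ge k$, we show that *every* protocol giving both parties sublinear internal regret can be driven to vanishing throughput, although blind random hopping has positive throughput. For a regret budget $9\sqrt{knT}\le R\le T$, the optimal throughput is $(R/T)^{2^{-m}}$ up to factors polynomial in $n$, where $m=\lceil (n-k_j)/(k_j-k+1)\rceil$.

For ordinary (external) regret, we determine the optimal throughput up to absolute constants when $k\le n/2$ and $d=n-k_j\le n/4+1$. As $R/T\to0$, it is a fraction $\Theta((d-1)/n)$ of the throughput of blind hopping. Both optima are attained using acknowledgements as the only feedback.

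## I. Introduction

Frequency hopping protects a link against jamming when its two ends share a secret hopping sequence. Without one, they can hop independently and communicate whenever they happen to meet [14], [15]. Meetings are rare, so it is natural to replace blind hopping by online learning [18]. Wang, Su, Ren and Xing [17] let *both* ends of a cognitive radio link run a non-stochastic bandit algorithm. They bound the regret of each end by order $\sqrt T$.

For a single decision maker, low regret certifies robustness, because it secures the maxmin payoff against any adversary. A link has two decision makers, and the benchmark of each depends on what the other did. A sender and a receiver that sit together on a jammed channel have no regret and deliver nothing. The real question behind [17] is therefore whether two-sided learning can also guarantee throughput. One might expect a well-designed protocol to avoid such bad outcomes and do at least as well as blind hopping.

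We show that this can be impossible, and that the regret guarantee itself is the obstacle. Suppose both parties favor channel 1 and try channel 2 with probability $\delta$. If channel 2 is jammed, each party incurs regret of about $\delta$ per slot. If channel 1 is jammed, they meet on channel 2 only with probability $\delta^2$. The cost of exploration is linear, its benefit is quadratic, and the jammer decides which one occurs.

Our results concern parties with no shared secret and a computationally unbounded jammer that hears their past transmissions. The contributions are as follows.

1. **Internal regret.** Suppose the jammer blocks at least as many channels as either party has radios. Then sublinear internal regret on both sides forces vanishing throughput, for every protocol and every fixed $n$ (Theorem 1). In particular, a single-channel jammer defeats every pair of single-radio no-swap-regret learners, however wide the band. For $k$ radios on each side, $k\le k_j<n$, and a regret budget $9\sqrt{knT}\le R\le T$, we find the exact exponent (Theorem 2). Up to factors polynomial in $n$, the optimal throughput is
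$$
(R/T)^{2^{-m}},\qquad m=\left\lceil\frac{n-k_j}{k_j-k+1}\right\rceil .
$$

2. **External regret.** This is the notion used in [17]. Let $d=n-k_j$, and let $v_0=k^2d/n^2$ be the throughput of blind hopping. For $k\le n/2$, $1\le d\le n/4+1$ and $R\ge9\sqrt{knT}$, the optimal throughput is
$$
\Theta\left(v_0\min\left\{1,\ \frac{d-1}{n}+\sqrt{\frac{R}{v_0T}}\right\}\right),
$$
with absolute constants (Theorem 3). Moreover, whenever $k\le k_j<n$, there is a primary-user pattern under which two-sided regret $O(\sqrt T)$ limits delivery to $O(T^{3/4})$ packets (Corollary 1).

Section II gives the model, and Section III reviews earlier work. Section IV describes the attack, and Section V describes the protocol. Section VI contains the theorems and their proofs. Section VII lists examples, and Section VIII concludes.

## II. Problem Statement

### A. System Model

The channels are $[n]=\{1,\dots,n\}$. In slot $t$, the sender tunes to a set $I^s_t$ of exactly $k_s$ channels, and the receiver tunes to a set $I^r_t$ of exactly $k_r$ channels. We write $k=\max\{k_s,k_r\}$. Except in Section IV and Theorem 1, we assume $k_s=k_r=k$. For a party $x\in\{s,r\}$, the other party is denoted by $\bar x$.

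Let $g_{f,t}=1$ if channel $f$ is *clear* in slot $t$, meaning that it is neither jammed nor occupied by a primary user. Let $g_{f,t}=0$ otherwise. A packet is delivered on $f$ when
$$
K_{f,t}=g_{f,t}\,\mathbf 1\{f\in I^s_t\cap I^r_t\}
$$
equals 1. As in [17], acknowledgements (ACKs) are reliable, so both parties learn $K_{f,t}$.

A protocol is any pair of strategies with independent private random tapes. The strategies may be designed jointly and may depend on all parameters, including $T$. In the impossibility results, the parties may also exchange arbitrary public messages before every slot.

### B. Adversary Model

The *public history* $\mathcal H_t$ consists of all transmissions before slot $t$, with their contents, and of the earlier sets of jammed and occupied channels. The jammer knows the protocol and $\mathcal H_t$, and it blocks at most $k_j<n$ channels. It does not see the current choices of the parties. Its computation is unrestricted.

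Primary users are absent unless stated otherwise. When present, they act on the basis of $\mathcal H_t$ and their own randomness.

**Lemma 1.** *Given $\mathcal H_t$, the sets $I^s_t$, $I^r_t$ and the vector $g_t$ are mutually independent.*

*Proof:* There are three independent tapes: the sender's, the receiver's and the environment's. Each entry of the history is a function of earlier entries and one tape. Hence the event that $\mathcal H_t$ takes a given value is a product set, and conditioning on it preserves independence. ∎

Omitting $t$, we write
$$
p^x_f=\Pr[f\in I^x_t\mid\mathcal H_t],\qquad \pi^x_{ab}=\Pr[a\in I^x_t,\ b\notin I^x_t\mid\mathcal H_t].
$$

### C. Throughput and Regret

Let $G_f=\mathbb E\sum_tK_{f,t}$ and $G=\sum_fG_f$. The *throughput* is $G/T$. The reward that channel $f$ offers to party $x$ is $g^x_{f,t}=g_{f,t}\mathbf 1\{f\in I^{\bar x}_t\}$.

The *external regret* of $x$ compares its reward with that of the best fixed channel set:
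$$
\max_{|S|=k_x}\ \sum_{t=1}^T\Big(\sum_{f\in S}g^x_{f,t}-\sum_{f\in I^x_t}g^x_{f,t}\Big).
$$
The *internal regret* of $x$ is its best gain from moving a radio from one channel to another whenever possible:
$$
\max_{a\ne b}\ \sum_{t=1}^T\mathbf 1\{a\in I^x_t,\ b\notin I^x_t\}\,(g^x_{b,t}-g^x_{a,t}).
$$
For one radio this is the standard notion [7], [8]. In general it is at most the swap regret [3] over channel sets.

Three reference points are useful. Let $d=n-k_j$.

- Independent uniform hopping, which we call *blind hopping*, guarantees throughput $v_0=k^2d/n^2$.
- If one party hops blindly and the other has expected external regret at most $R$, the throughput is at least $v_0-R/T$.
- A shared secret uniform hopping sequence guarantees $kd/n$, and neither party has positive regret of either kind.

The losses proved below therefore need both conditions: regret is constrained on two sides, and there is no secret hopping sequence.

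## III. Related Work

**Anti-jamming access without shared secrets.** Uncoordinated frequency hopping is due to Strasser et al. [15], and its efficiency was studied in [14]. Bandit learning was applied to it in [17], [18]. We take the multi-radio model and the two-sided regret criterion from [17]. Our results are consistent with the regret bounds there, and they limit the throughput that can accompany those bounds. Methods based on internal regret have also been used for spectrum sharing [11].

**Playing against learners.** Deng, Schneider and Sivan [5] showed that an opponent cannot obtain more than its Stackelberg value against one no-swap-regret learner. The closest work we know is by Collina, Fullerton, Liu and Weinberg [4], who study several learners. They show that two Blum–Mansour learners can be jointly manipulated because they sample independently [4, Lemma A.1]. That example concerns a particular algorithm. Theorem 1 applies to all protocols, including jointly designed ones with public communication, and Theorem 2 gives the optimal rate.

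The loss that a team suffers from randomizing independently is classical [16]. Our losses come on top of it, since blind hopping already randomizes independently.

**Regret together with a second guarantee.** For a single learner, trade-offs between regret and a safety baseline were studied in [6], and an impossibility result for regret under side constraints was proved in [10]. Müller et al. [12] showed that one bandit learner can have $\tilde O(\sqrt T)$ regret while losing only $O(1)$ against a fully mixed minimax strategy. Our results show that a team cannot in general combine low regret with its maxmin value, even up to a loss of $o(T)$.

**Techniques.** The protocol framework combines Blackwell's potential argument [2], the drift-plus-penalty method [13] and importance weighting [1]. Reading a regret matrix as a Markov chain is the standard route to low internal regret [3], [7], [8]. A stationary distribution of that chain need not be spread over enough channels to survive jamming. Lemma 3 supplies a replacement, using the exclusion process and its standard monotone coupling [9].

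## IV. A Jamming Attack on No-Regret Access

Assume $k\le k_j<n$ and $0<R\le T$. Put
$$
h=k_j-k+1,\qquad m=\left\lceil\frac{n-k_j}{h}\right\rceil=\left\lfloor\frac{n-k}{h}\right\rfloor. \tag{1}
$$
The attack ranks the channels and tolerates more traffic on each successive block.

**Algorithm 1: Priority jamming**

*Initialization.* Split the first $n-k_j$ channels into consecutive blocks $B_0,\dots,B_{m-1}$ of size at most $h$. Let $B_m$ consist of the last $k_j$ channels. Set $\delta_0=R/T$ and $\delta_{i+1}=6kn\sqrt{\delta_i}$.

*In each slot:*

1. Call a channel $f\in B_i$ with $i<m$ *active* if $p^s_fp^r_f\ge\delta_i$.
2. If no channel is active, jam $B_m$ and end the slot.
3. Otherwise, let $a\in B_i$ be the lowest-numbered active channel. Choose a party $x$ with $p^x_a\ge\sqrt{\delta_i}$, and *charge* the slot to $(x,a)$.
4. Jam $B_i$, together with the $k-1$ channels $b\ne a$ for which $\Pr[b\in I^x_t\mid a\in I^x_t,\mathcal H_t]$ is largest.

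At most $h+k-1=k_j$ channels are jammed.

**Discussion.** The first block almost never delivers a packet. Using it while another block delivers therefore creates regret that cannot be cancelled later. The parties must largely abandon it, which frees the jammer to treat the next block in the same way. Each step costs one square root.

If both parties draw afresh from distributions determined by past ACKs, the jammer only needs to hear the ACKs. This is the case for Algorithm 2 of [17] when the sender senses in every slot.

## V. Regret-Constrained Anti-jamming Access

### A. Vector Formulation

In our protocol, both parties draw independently from the same distribution $\mu$ on $k$-sets. Let $p_f=\mu(f\in S)$ and $\pi_{ab}=\mu(a\in S,\ b\notin S)$. For each kind of regret, we define a set $\mathcal C$ of comparators, a constant $\kappa$, the true regret increment $z^x$, and an estimate $\hat z$ computed from ACKs. We use the convention $0/0=0$.

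*Internal regret.* Coordinates are pairs $a\ne b$, $\mathcal C$ is the set of standard basis vectors, and $\kappa=1$. We set
$$
z^x_{ab}=\mathbf 1\{a\in I^x,b\notin I^x\}(g^x_b-g^x_a),\qquad \hat z_{ab}=\pi_{ab}\Big(\frac{K_b}{p_b}-\frac{K_a}{p_a}\Big).
$$

*External regret.* Coordinates are channels, $\mathcal C$ is the set of indicator vectors of $k$-sets, and $\kappa=k$. We set
$$
z^x_f=g^x_f-\frac1k\sum_bK_b,\qquad \hat z_f=\frac{K_f}{p_f}-\frac1k\sum_bK_b.
$$

In both cases, let $N(Z)=\max_{c\in\mathcal C\cup\{0\}}\langle c,Z\rangle$. The function $N$ is convex and subadditive, and $N(Z)\le\sqrt\kappa\,\|Z\|$. The regret of $x$ is at most $N(\sum_tz^x_t)$.

Condition on the past and on $g$. Then $\mathbb E[K_f/p_f]=g_fp_f$ and $\mathbb E[(K_f/p_f)^2]\le1$. Hence $\hat z$, $z^s$ and $z^r$ have a common mean, which we denote by $\bar z(\mu,g)$. Every coordinate is a difference of two nonnegative terms, and $\sum_{a\ne b}\pi_{ab}=k(n-k)$. It follows that, in both cases,
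$$
\kappa\,\mathbb E\|\hat z\|^2\le2kn,\qquad \kappa\,\mathbb E\|z^x\|^2\le2kn. \tag{2}
$$

We call a pair $(M,v)$ of positive numbers *feasible* if, for every $w\in M\cdot\operatorname{conv}(\mathcal C\cup\{0\})$, there is a distribution $\mu[w]$ such that
$$
\sum_fg_fp_f^2-\langle w,\bar z(\mu[w],g)\rangle\ge v \tag{3}
$$
for all $g\in\{0,1\}^n$ with at most $k_j$ zeros. Thus $w$ prices the regrets, and (3) guarantees a profit of $v$ at these prices.

### B. The Protocol

Fix a feasible pair and a rule $w\mapsto\mu[w]$. We smooth $N^2$ by its Moreau envelope
$$
\Psi(Z)=\min_y\ \big\{N(y)^2+\kappa\|Z-y\|^2\big\}. \tag{4}
$$

**Algorithm 2: Regret-constrained access**

*Initialization.* Set $Z=0$ and $\rho=R/2$.

*In each slot, each party does the following:*

1. If $N(Z)>\rho$, use channels $1,\dots,k$ in this slot and all remaining slots.
2. Otherwise, let $y$ be the minimizer in (4), and set $w=(vT/\rho^2)\,\kappa(Z-y)$.
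3. Draw a channel set from $\mu[w]$ with fresh private randomness.
4. Observe the ACKs and add $\hat z$ to $Z$.

**Discussion.** Both parties hold the same $Z$, since it depends only on ACKs. Step 1 enforces the regret budget. The prices ensure that, in expectation, the jammer can exhaust this budget only by letting many packets through.

## VI. Performance Analysis

**Definition 1.** Consider the protocols in which both parties have expected internal regret at most $R$ against every jammer. Let $V_{\rm int}(R,T)$ be the supremum of their worst-case throughputs. Define $V_{\rm ext}(R,T)$ in the same way for external regret.

Regret is constrained only when both parties follow the protocol. The upper bounds therefore also cover learners whose regret guarantees hold against arbitrary partners.

### A. Internal Regret Forces Vanishing Throughput

**Theorem 1.** *Let $k=\max\{k_s,k_r\}\le k_j<n$ and $0<R\le T$, and let $m$ be given by (1). Consider any protocol, with any primary-user activity. If both parties have expected internal regret at most $R$ against Algorithm 1, then against that jammer*
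$$
G\le72\,k^2n^3\,T\,(R/T)^{2^{-m}}.
$$

*Proof:* We have $\delta_i=(6kn)^2\big(\delta_0/(6kn)^2\big)^{2^{-i}}$. So the thresholds increase, and $\delta_m\le36k^2n^2(R/T)^{2^{-m}}$.

By Lemma 1 and the regret bound, for each party $x$ and all $a\ne f$,
$$
\mathbb E\sum_t\pi^x_{af}\,g_f\,p^{\bar x}_f\ \le\ R+\mathbb E\sum_t\pi^x_{af}\,g_a\,p^{\bar x}_a\ \le\ R+G_a. \tag{5}
$$

Fix $f\in B_\ell$ and a slot in which $f$ is clear. If $\ell<m$ and $f$ is inactive, then $p^s_fp^r_f<\delta_\ell$. In every other case, the slot is charged to some $(x,a)$ with $a\in B_i$ and $i\le\ell$. Since $B_i$ is jammed, we have $i<\ell$.

In such a slot, the conditional probabilities in Step 4 sum to at most $k-1$. Channel $f$ is not among the $k-1$ selected channels, so its conditional probability is at most $(k-1)/k$. Hence $\pi^x_{af}\ge\sqrt{\delta_i}/k$, and
$$
g_f\,p^s_fp^r_f\le\frac{k}{\sqrt{\delta_i}}\,\pi^x_{af}\,g_f\,p^{\bar x}_f.
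$$
The right side is nonnegative in every slot. Summing over slots and using (5) gives
$$
G_f\le\delta_\ell T+\sum_{i<\ell}\sum_{a\in B_i}\frac{2k(R+G_a)}{\sqrt{\delta_i}}.
$$

We claim that $G_f\le2\delta_\ell T$ for all $f\in B_\ell$. This is clear for $\ell=0$. For $\ell\ge1$, induction gives $R+G_a\le3\delta_iT$ for $a\in B_i$. The double sum is then at most $6knT\sqrt{\delta_{\ell-1}}=\delta_\ell T$, which proves the claim. Thus $G\le2n\delta_mT$. ∎

### B. The Guarantee of Algorithm 2

**Lemma 2.** *For either kind of regret, suppose that $(M,v)$ is feasible, $MR\ge2vT$, and $R\ge9\sqrt{knT}$. Then, against every jammer, Algorithm 2 has $G\ge vT/8$, and both parties have expected regret at most $R$.*

*Proof:* Taking $y=Z$ in (4) gives $\Psi\le N^2$. The inequality $N(Z)\le N(y)+\sqrt\kappa\|Z-y\|$ gives $\Psi\ge N^2/2$.

At the minimizer $y$, the optimality condition reads $\kappa(Z-y)=N(y)\lambda$ for some $\lambda\in\operatorname{conv}(\mathcal C\cup\{0\})$. In Step 2 we have $N(y)\le N(Z)\le\rho$. Since $vT/\rho\le M$, the vector $w$ lies in the range covered by (3).

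Using the same $y$ at the point $Z+\hat z$ gives
$$
\Psi(Z+\hat z)\le\Psi(Z)+2\kappa\langle Z-y,\hat z\rangle+\kappa\|\hat z\|^2.
$$
Multiply by $\gamma=vT/(2\rho^2)$, and note that $2\gamma kn=4vknT/R^2\le v/8$. By (2) and (3), conditionally on the past and on $g$,
$$
\mathbb E\sum_fK_f\ \ge\ \gamma\,\mathbb E[\Psi(Z+\hat z)-\Psi(Z)]+v-v/8.
$$
Let $Z_t$ be the value of $Z$ after slot $t$. Let $\tau$ be the first $t$ with $N(Z_t)>\rho$, or $T$ if there is none. Summing up to $\tau$,
$$
G\ge\mathbb E[\gamma\Psi(Z_\tau)+v\tau]-vT/8.
$$
If $\tau<T$, then $\gamma\Psi(Z_\tau)\ge vT/4$. Otherwise $v\tau=vT$. Hence $G\ge vT/8$.

After slot $\tau$ the parties use the same set, so $\langle c,z^x_t\rangle\le0$ for all $c\in\mathcal C$. The regret of $x$ is therefore at most
$$
N(Z_{\tau-1})+\sqrt\kappa\,\|\hat z_\tau\|+\sqrt\kappa\,\Big\|\sum_{t\le\tau}(z^x_t-\hat z_t)\Big\|.
$$
The first term is at most $\rho$. Since $\|\hat z_\tau\|^2\le\sum_{t\le\tau}\|\hat z_t\|^2$, the second has mean at most $\sqrt{2knT}$ by (2). The sum in the third term is a stopped martingale, so that term has mean at most $2\sqrt{2knT}$. The total is at most $R/2+3\sqrt{2knT}\le R$. ∎

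### C. The Exact Exponent for Internal Regret

For internal regret, a price vector is a nonnegative matrix $(w_{ab})$ with zero diagonal and total weight at most $M$. Fix such a matrix. For a $k$-set $S$, define
$$
L_f(S)=\begin{cases}1+\sum_{b\notin S}w_{fb},&f\in S,\\[2pt]-\sum_{a\in S}w_{af},&f\notin S.\end{cases}
$$
Extend $L_f$ and $p_f$ linearly to nonnegative measures on $k$-sets. Since $\bar z_{ab}=\pi_{ab}(g_bp_b-g_ap_a)$, the left side of (3) equals
$$
\sum_fg_f\,\phi_f(\mu),\qquad\text{where }\ \phi_f(\mu)=p_f(\mu)L_f(\mu). \tag{6}
$$
It suffices to make every $\phi_f$ nonnegative and more than $k_j$ of them large.

We use an auxiliary continuous-time process. Give each pair $(a,b)$ a Poisson clock of rate $w_{ab}$, and give each channel a clock of rate 1. All clocks are independent. Fix $A\subseteq[n]$.

In the *$A$-process*, particles occupy distinct channels of $A$. When clock $(a,b)$ rings, a particle at $a$ moves to $b$, provided that $b$ lies in $A$ and is vacant. A single ring preserves inclusion between configurations. So the process is *monotone*: nested configurations driven by the same clocks stay nested.

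An *$A$-alarm* occurs at an occupied channel $f$ when its own clock rings, or when a clock $(f,b)$ with $b\notin A$ rings. Alarms move no particle. Their rate at $f$ is $e_f=1+\sum_{b\notin A}w_{fb}$.

For $|A|\ge k$, let $\theta(A)$ be the largest expected time to the first $A$-alarm over all starting $k$-sets in $A$. The total alarm rate lies between $k$ and $k+M$, so
$$
1/(k+M)\le\theta(A)\le1. \tag{7}
$$
Let $Q$ be the generator of the $A$-process, and let $\mathbf 1_f(S)=\mathbf 1\{f\in S\}$. For $S\subseteq A$ and $f\in A$,
$$
L_f(S)=e_f\mathbf 1_f(S)-(Q\mathbf 1_f)(S). \tag{8}
$$

The next lemma is the main step. Either the band $A$ supports a good distribution, or discarding at most $h$ channels squares its time scale.

**Lemma 3.** *Let $k\le k_j<|A|$, $\theta(A)\le\theta\le1$ and $0<\beta\le1$. Then at least one of the following holds.*

*(a) Some distribution $\mu$ has $\phi_f(\mu)\ge0$ for all $f$, and $\phi_f(\mu)\ge\beta/(64kn^7)$ for more than $k_j$ channels.*

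*(b) Some $A'\subseteq A$ has $|A'|\ge|A|-h\ge k$ and $\theta(A')\le\beta\theta^2$.*

*Proof:* Call a nonnegative measure on the $k$-subsets of $A$ *admissible* if $L_f\ge0$ for all $f\in A$. Sums of admissible measures are admissible. An admissible distribution has $\phi_f\ge0$ for all $f\in[n]$, because $p_f=0$ outside $A$.

*Step 1: all but $k-1$ channels admit a large $L_f$.* Fix a $k$-set $S^*\subseteq A$. Modify the $k$-particle $A$-process as follows. At each alarm, remove the particle concerned and place it on the first channel of $S^*$ that the other particles do not occupy.

Let $\mu$ be a stationary distribution of this finite chain. By (8) and flow balance at $f$, the number $L_f(\mu)$ equals the rate of placements on $f$. So $\mu$ is admissible. From any state, the expected wait for an alarm is at most $\theta$, so the total placement rate is at least $1/\theta$. Hence some $f\in S^*$ has $L_f(\mu)\ge1/(k\theta)$.

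This holds for every $S^*$. Therefore there is a set $D_0\subseteq A$ with $|D_0|\le k-1$ such that each $f\in A\setminus D_0$ has an admissible distribution $\mu^{(f)}$ with $L_f(\mu^{(f)})\ge1/(k\theta)$.

*Step 2: the exceptional channels.* Let $\sigma$ be an independent exponential time with mean $\theta$. Let $\mu_S$ be the law at time $\sigma$ of the $A$-process started from the $k$-set $S$. Dynkin's formula gives
$$
p_f(\mu_S)-\mathbf 1_f(S)=\theta\,\mathbb E_{\mu_S}[Q\mathbf 1_f].
$$
Combining this with (8), for $f\in A$,
$$
L_f(\mu_S)=e_f\,p_f(\mu_S)+\frac{\mathbf 1_f(S)-p_f(\mu_S)}{\theta}. \tag{9}
$$
In particular, $L_f(\mu_S)\ge1$ for $f\in S$, and $L_f(\mu_S)\ge-1/\theta$ for all $f\in A$.

Choose a $k$-set $S^\circ$ with $D_0\subseteq S^\circ\subseteq A$, and put
$$
D=\{f\in D_0:\ p_f(\mu_{S^\circ})\ge1/2\},\qquad \nu=\mu_{S^\circ}+2k\sum_{f\in A\setminus D_0}\mu^{(f)}.
$$
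The measure $\nu$ has mass at most $2kn+1$. By Step 1 and (9),
$$
L_f(\nu)\ge\frac1{2\theta}\ \ \text{on }A\setminus D,\qquad L_f(\nu)\ge1\ \text{ and }\ p_f(\nu)\ge\frac12\ \ \text{on }D. \tag{10}
$$

*Step 3: the candidate distribution.* For $f\in A$, let $\bar p_f$ be the maximum of $p_f(\mu_S)$ over $k$-sets $S$ with $D\subseteq S\subseteq A$. Let $S_f$ attain this maximum. By (9) and (10), each measure $\mu_{S_f}+2\nu$ is admissible.

Let $\mu$ be the normalization of
$$
\nu+\sum_{f\in A}(\mu_{S_f}+2\nu).
$$
Since $k\le n-1$, this measure has mass at most $(2n+1)(2kn+1)+n\le4n^3$. Thus $\mu$ is admissible, and
$$
\phi_f(\mu)\ge\frac{\bar p_f}{32n^6\theta}\ \ \text{on }A\setminus D,\qquad \phi_f(\mu)\ge\frac1{32n^6}\ \ \text{on }D.
$$
Put $\alpha=\beta/(2kn)$ and $\Gamma=\{f\in A:\bar p_f\ge\alpha\theta\}$. Every $f\in\Gamma$ has $\phi_f(\mu)\ge\alpha/(32n^6)$. If $|\Gamma|>k_j$, this proves (a).

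*Step 4: discarding channels.* Suppose instead that $|\Gamma|\le k_j$. We have $D\subseteq\Gamma$, since $\alpha\theta\le1/2$. We also have $|\Gamma|\ge k$, since
$$
k=\sum_fp_f(\mu_{S^\circ})\le|\Gamma|+n\alpha\theta\le|\Gamma|+1/2.
$$
Choose $D'$ with $D\subseteq D'\subseteq\Gamma$ and $|D'|=k-1$. Put $B=A\setminus\Gamma$ and $A'=B\cup D'$. Then $|A'|\ge|A|-h\ge k$.

Start the $A$-process from $D'\cup\{b\}$, where $b\in B$. The expected time before $\sigma$ during which it has a particle in $B$ is at most
$$
\theta\sum_{f\in B}\bar p_f\le n\alpha\theta^2. \tag{11}
$$
By monotonicity, the same bound holds for a start from any subset of $D'\cup\{b\}$.

Now start the $A$-process $Y$ from an arbitrary $k$-subset of $A'$. Let $\zeta$ be the time of the first $A'$-alarm. Before $\zeta$, the process stays in $A'$ and coincides with the $A'$-process. Cut the interval $[0,\zeta\wedge\sigma)$ into phases at the times when $|Y\cap D'|$ reaches a new maximum. There are at most $k$ phases.

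Suppose a phase begins with $|Y\cap D'|=i$. Since $i\le k-1$, some particle is in $B$. Take that particle and the $i$ particles in $D'$, and run the $A$-process $C$ from this smaller configuration with the same clocks. Throughout the phase, $C\subseteq Y\subseteq A'$ and $|C\cap D'|\le i$. As $|C|=i+1$, the process $C$ has a particle in $B$ for the whole phase.

By (11), the strong Markov property and the memorylessness of $\sigma$, each phase has expected length at most $n\alpha\theta^2$. Therefore
$$
\mathbb E[\zeta\wedge\sigma]\le kn\alpha\theta^2=\frac{\beta\theta^2}2,\qquad \Pr[\sigma<\zeta]=\frac{\mathbb E[\zeta\wedge\sigma]}{\theta}\le\frac12.
$$
Apply the Markov property at $\sigma$ and maximize over the starting set. This gives $\theta(A')\le\beta\theta^2/2+\theta(A')/2$, which proves (b). ∎

**Theorem 2.** *Let $k_s=k_r=k\le k_j<n$ and $9\sqrt{knT}\le R\le T$, and let $m$ be given by (1). Then*
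$$
\frac1{1024\,n^9}\Big(\frac RT\Big)^{2^{-m}}\ \le\ V_{\rm int}(R,T)\ \le\ 72\,k^2n^3\Big(\frac RT\Big)^{2^{-m}}.
$$
*The lower bound is achieved by Algorithm 2.*

*Proof:* The upper bound is Theorem 1.

For the lower bound, let $M\ge1$, fix a price matrix of total weight at most $M$, and put $\beta=(2nM)^{-1/(2^m-1)}$. Apply Lemma 3 repeatedly, starting with $A_0=[n]$ and $\theta=1$.

If alternative (b) occurs $i$ times, we obtain a set $A_i$ with
$$
|A_i|\ge n-ih,\qquad \theta(A_i)\le\beta^{2^i-1}.
$$
For $i<m$, (1) gives $|A_i|\ge k+h>k_j$, so the lemma applies again with $\theta=\beta^{2^i-1}$. If (b) occurred $m$ times, we would have $\theta(A_m)\le1/(2nM)<1/(k+M)$, contradicting (7).

So (a) occurs at some step. By (6), the pair $(M,v)$ is feasible for
$$
v=\frac{M^{-1/(2^m-1)}}{128\,n^9}\le\frac{\beta}{64kn^7}.
$$
Take $M=(T/R)^{1-2^{-m}}$. Then $v=(R/T)^{2^{-m}}/(128n^9)$, and $MR=T(R/T)^{2^{-m}}\ge2vT$. Lemma 2 completes the proof. ∎

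### D. The Price of External Regret

**Lemma 4.** *Suppose primary users permanently occupy exactly the channels outside a set $F$ of $k_j+d$ channels, where $d\ge1$. Let $u$ be an integer with $k\le u\le k_j$, and let $0<\eta\le1$. For every protocol there is a jammer with the following property. If both expected external regrets against it are at most $R$, then*
$$
\eta G\le k^2dT\left(\frac{\eta+(d-1)/u}{k_j-u+1}\right)^2+(1-\eta)R.
$$

*Proof:* Fix $U\subseteq F$ with $|U|=u$. Put $q_f=(p^s_f+p^r_f)/(2k)$, so that $\sum_{f\in F}q_f\le1$. Lemma 1 and the AM–GM inequality give
$$
G\le k^2\,\mathbb E\sum_t\sum_fg_fq_f^2.
$$
Averaging the regret bounds over the two parties and over all $k$-subsets of $U$ gives
$$
k^2\,\mathbb E\sum_t\sum_{f\in U}g_fq_f/u\le G+R.
$$
Let $\lambda_f=(1-\eta)/u$ on $U$ and $\lambda_f=0$ elsewhere. The two inequalities yield
$$
\eta G\le k^2\,\mathbb E\sum_t\sum_fg_f\,q_f(q_f-\lambda_f)+(1-\eta)R. \tag{12}
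$$

In each slot, the jammer computes $\omega=\sum_{f\in F\setminus U}q_f$ and leaves exactly $d$ channels of $F$ clear.

If $\omega>\eta+(d-1)/u$, then $\sum_{f\in U}(\lambda_f-q_f)\ge\omega-\eta>(d-1)/u$. Each summand is at most $1/u$, so at least $d$ summands are positive. The jammer leaves $d$ of those channels clear. The slot then contributes at most zero to (12).

Otherwise, the jammer leaves clear the $d$ channels of $F\setminus U$ with the smallest $q_f$. Each of them has $q_f\le\omega/(|F\setminus U|-d+1)=\omega/(k_j-u+1)$. Substituting into (12) proves the lemma. ∎

**Theorem 3.** *Let $k_s=k_r=k\le n/2$, $1\le d=n-k_j\le n/4+1$, and $R\ge9\sqrt{knT}$. Put*
$$
v_0=\frac{k^2d}{n^2},\qquad \chi=\min\left\{1,\ \frac{d-1}n+\sqrt{\frac R{v_0T}}\right\}.
$$
*Then $v_0\chi/64\le V_{\rm ext}(R,T)\le257\,v_0\chi$. The lower bound is achieved by Algorithm 2.*

*Proof:* For the upper bound, apply Lemma 4 with $F=[n]$, $u=\lfloor n/2\rfloor$ and $\eta=\chi$. The hypotheses give
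$$
k\le u\le k_j,\qquad u\ge n/3,\qquad k_j-u+1\ge n/4,\qquad (d-1)/n\le\chi.
$$
Hence
$$
G/T\le256\,v_0\chi+\frac{(1-\chi)R}{\chi T}.
$$
The last term vanishes if $\chi=1$. If $\chi<1$, then $R/T\le v_0\chi^2$, so that term is at most $v_0\chi$.

For the lower bound, write a price vector as $w=W\lambda$, where $0\le W\le M$, $\lambda\in[0,1]^n$ and $\sum_f\lambda_f=k$. The left side of (3) is $\sum_fg_f\phi_f$, where now
$$
\phi_f=p_f\big((1+W)p_f-W\lambda_f\big).
$$
Every $p\in[0,1]^n$ with sum $k$ is the marginal vector of a distribution on $k$-sets, so it suffices to choose $p$. Let $d'=\lfloor d/2\rfloor$.

*Case 1: $1/(1+W)\ge d'/n$.* Take $p_f=(W\lambda_f+k/n)/(1+W)$. Then every $\phi_f$ is at least $k^2/(n^2(1+W))$. At least $d$ channels are clear, so $\sum_fg_f\phi_f\ge v_0/(1+W)$.

*Case 2: $1/(1+W)<d'/n$.* Set $p_f=0$ on the $d'$ channels with the largest $\lambda_f$. Elsewhere set $p_f=\min\{1,\lambda_f+\xi\}$, choosing $\xi$ so that $\sum_fp_f=k$. This is possible because $n-d'\ge k$.

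The discarded channels carry $\lambda$-mass at least $kd'/n$, so $\xi\ge kd'/n^2$. They have $\phi_f=0$. Every other channel has
$$
\phi_f\ge\min\{1,(1+W)\xi^2\}\ge k^2d'/n^3.
$$
At least $d/2$ of these other channels are clear, so $\sum_fg_f\phi_f\ge v_0d'/(2n)$.

The two cases show that $(M,v)$ is feasible whenever
$$
v\le\frac{v_0}2\max\Big\{\frac1{1+M},\ \frac{d'}n\Big\}. \tag{13}
$$
Put $r=R/(v_0T)$, $v=v_0\chi/8$ and $M=2vT/R=\chi/(4r)$.

If $(d-1)/n\ge\sqrt r$, then $d'/n\ge\chi/4$. Otherwise $\chi^2\le4r$, so $M\le1/\chi$ and $1/(1+M)\ge\chi/2$. In either case (13) holds, and Lemma 2 gives throughput at least $v_0\chi/64$. ∎

**Corollary 1.** *Let $k_s=k_r=k\le k_j<n$ and $0<R\le T$. Suppose primary users permanently occupy all but $k_j+1$ channels. If a protocol keeps both expected external regrets at most $R$ against every jammer, then some jammer holds it to*
$$
G\le2k\sqrt{RT}.
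$$
*In the same environment, blind hopping over the whole band has $G\ge k^2T/n^2$.*

*Proof:* Apply Lemma 4 with $d=1$, $u=k$ and $\eta=\sqrt{R/T}/k$. For the second statement, note that at least one channel is clear in every slot. ∎

**Discussion.** The condition $k_j\ge k$ in Theorem 2 is sharp. If $k_j<k$, the parties can stay on one common set of channels. They then have no positive regret and deliver at least $k-k_j$ packets per slot.

A short secret does not help against an unbounded jammer. Suppose the parties share a key $X$ of entropy $H$ nats, and the sender's channel sets become public after each slot. Given $X$ and $\mathcal H_t$, the two choices are independent. The chain rule for mutual information then gives
$$
\sum_t\mathrm I(I^s_t;I^r_t\mid\mathcal H_t)\le\sum_t\mathrm I(I^s_t;X\mid\mathcal H_t)\le H.
$$
By Pinsker's inequality, the total variation distances from the product laws have expected sum at most $\Delta=\sqrt{HT/2}$. The proof of Theorem 1 applies to these product laws with $R+2\Delta$ in place of $R$, and $G$ changes by at most $k\Delta$. So the throughput still vanishes when $R$ and $H$ are both $o(T)$.

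We make no claim about computationally bounded jammers facing cryptographically generated hopping sequences.

## VII. Examples

Table I evaluates Theorem 2 for fixed parameters, with $R=9\sqrt{knT}$ and $T\to\infty$. The optimal number of delivered packets is then $\Theta(T^{1-2^{-(m+1)}})$.

**TABLE I:** Packets that can be guaranteed in $T$ slots.

| $n$ | $k$ | $k_j$ | $m$ | Blind hopping | Optimal order under internal regret $R$ |
|---|---|---|---|---|---|
| 2 | 1 | 1 | 1 | $T/4$ | $T^{3/4}$ |
| 3 | 1 | 1 | 2 | $2T/9$ | $T^{7/8}$ |
| 8 | 1 | 4 | 1 | $T/16$ | $T^{3/4}$ |
| 8 | 3 | 5 | 1 | $27T/64$ | $T^{3/4}$ |
| 8 | 3 | 4 | 2 | $9T/16$ | $T^{7/8}$ |
| 8 | 3 | 3 | 5 | $45T/64$ | $T^{63/64}$ |

The exponent is $3/4$ exactly when $k_j\ge(n+k-1)/2$. The last row uses the channel and radio counts of the main simulations in [17]. When $m$ is this large, the loss appears only over very long horizons. Theorem 2 shows that no attack can improve the exponent.

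## VIII. Conclusion

For a keyless link facing an unbounded jammer that hears past transmissions, low regret on both sides can be incompatible with the throughput of blind hopping. When the jammer has at least as many radios as each party, sublinear internal regret forces the throughput to vanish. For equal numbers of radios, we found the exact exponent of this decay. For external regret, we determined the loss up to absolute constants in a heavily jammed band.

Three questions remain open: the exact exponent when $k_s\ne k_r$, the optimal dependence on $n$ in Theorem 2, and whether its protocol can be made efficient when $k$ is large.
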